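\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{\mathrm{d_{TV}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\bi}{\mathbf{i}}

\title{Partially Symmetric Functions are\\ Near-Optimally and Tolerantly Isomorphism-Testable}
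\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean function of $n$ variables is \emph{$(n-k)$-symmetric} if some $n-k$ of its variables can be permuted freely. Blais, Weinstein, and Yoshida proved that isomorphism to any such function is testable with $O(k\log k/\eps^2)$ queries. We reduce this to
$$
O\left(\frac1\eps+\frac{k\log k}{\eps\log(1/\eps)}\right).
$$
The new bound is within a factor $O(\log k)$ of optimal for every small $\eps$. For $\eps=k^{-c}$ with $0<c\le 1/3$ we prove a matching lower bound, so the worst-case query complexity there is $\Theta(k/\eps)$.

We also give a tester that is non-adaptive and fully tolerant. It separates distance at most $\eps_1$ from distance at least $\eps_2=\eps_1+\gamma$ with $O(\frac{\eps_2}{\gamma^2}k\log\frac k\gamma)$ queries. This is optimal for non-adaptive testers when $\gamma\ge1/\poly(k)$ and $\eps_2\le1/4$. In particular, for $\eps\ge 1/\poly(k)$, the number of queries previously needed to test isomorphism is enough to estimate the distance from isomorphism to within $\pm\eps$.

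Neither algorithm tests partial symmetry as a first step. One runs a halving learner on blocks of variables and then certifies its hypothesis. The other rests on a lemma showing that random hashing of the variables preserves the best correlation of a vector-valued function with a relabeled junta.
\end{abstract}

\section{Introduction}

Two Boolean functions are \emph{isomorphic} if a permutation of the variables turns one into the other. In isomorphism testing, a function $f$ is known in full, a function $g$ can only be queried, and we ask how many queries it takes to tell whether $g$ is a copy of $f$. We use the model of Rubinfeld and Sudan~\cite{RS} and its tolerant version, due to Parnas, Ron, and Rubinfeld~\cite{PRR}.

\begin{definition}
For $f,g:\{0,1\}^n\to\{0,1\}$, let $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$, and let $d_f(g)$ be the least distance from $g$ to a function isomorphic to $f$. An \emph{$(\eps_1,\eps_2)$-tester} for $f$-isomorphism is a randomized algorithm with query access to $g$ that, with probability at least $2/3$,
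\begin{itemize}
\setlength{\itemsep}{0pt}
\item accepts if $d_f(g)\le\eps_1$, and
\item rejects if $d_f(g)\ge\eps_2$.
\end{itemize}
An \emph{$\eps$-tester} is a $(0,\eps)$-tester. A tester is \emph{non-adaptive} if it fixes all its queries before seeing any answer.
\end{definition}

\paragraph{Previous work.}
Fischer et al.~\cite{FKRSS} showed that isomorphism to a $k$-junta, a function of at most $k$ of the variables, is testable with $\poly(k/\eps)$ queries. For constant $\eps$, Alon et al.~\cite{ABCGM} obtained $O(k\log k)$, and Sa\u{g}lam~\cite{Sag} proved that $\Omega(k\log k)$ queries are necessary for the parity of $k$ variables when $n$ is large. For an arbitrary $f$, Occam's razor gives $O(n\log n/\eps)$. Bshouty~\cite{Bsh} tests subclasses of juntas at a cost that is nearly linear in $1/\eps$; on an isomorphism class his method costs $\tilde O(k/\eps)$. Bshouty and Haddad~\cite{BH} make the term $O(1/\eps)$ additive, at the price of exactly learning the subclass, which can take $2^k$ queries.

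On the tolerant side, Blais et al.~\cite{BCELR} test isomorphism when $\eps_2$ is a large multiple of $\eps_1$, with a number of queries exponential in the size of an approximating junta. De, Mossel, and Neeman~\cite{DMN} handle all $\eps_1<\eps_2<1/2$ for juntas. They remark that their method applies to any fixed junta, and that it uses polynomially many queries for parities.

\paragraph{Partially symmetric functions.}
The following class contains the $k$-juntas, and also functions such as majority and the parity of all variables, which are far from every small junta.

\begin{definition}
A function $f:\{0,1\}^n\to\{0,1\}$ is \emph{$(n-k)$-symmetric} if it is invariant under all permutations of some set of $n-k$ variables. We call the other $k$ variables \emph{special}.
\end{definition}

Such a function is determined by its special variables and the Hamming weight $|x|$ of its input. So there is a table $F:\{0,1\}^k\times\{0,\dots,n\}\to\{0,1\}$ for which the copies of $f$ are exactly the functions
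$$
f_\pi(x)=F(x_\pi,|x|),\qquad x_\pi=(x_{\pi(1)},\dots,x_{\pi(k)}),
$$
where $\pi:[k]\to[n]$ is an injection. The main theorem of Blais, Weinstein, and Yoshida~\cite{BWY} gives every such $f$ an adaptive $\eps$-tester with $O(k\log k/\eps^2)$ queries. Chakraborty et al.~\cite{CFGM} independently proved a bound that depends only on $k$ and $\eps$. We know of no later improvement for this class, and of no tester for it that works for all $\eps_1<\eps_2$.

\paragraph{Our results.}
Throughout, $2\le k\le n$, logarithms are in base $2$, and implied constants are absolute. Our first result improves the main theorem of~\cite{BWY}.

\begin{theorem}\label{thm:adaptive}
Let $0<\eps\le1/2$. Isomorphism to any $(n-k)$-symmetric function has an $\eps$-tester that makes $O\bigl(\frac1\eps+\frac{k\log k}{\eps\log(1/\eps)}\bigr)$ queries.
\end{theorem}

For $\eps\ge k^{-k}$ this saves a factor $\frac1\eps\log\frac1\eps$ over~\cite{BWY}. It also goes below the Occam bound $k\log k/\eps$, so it says something new about juntas and, with $k=n$, about arbitrary functions. The next theorem shows that little more can be saved.

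\begin{theorem}\label{thm:adaptive-lb}
Let $k$ exceed a suitable absolute constant, let $0<\eps\le1/36$, and let $n$ be large enough in terms of $k$ and $\eps$. In the worst case over $(n-k)$-symmetric $f$, an $\eps$-tester for $f$-isomorphism needs
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(i)] $\Omega(k/\eps)$ queries if $\eps\ge k^{-1/3}$, and
\item[(ii)] $\Omega\bigl(\frac1\eps+\frac{k}{\eps\log(1/\eps)}\bigr)$ queries in all cases.
\end{itemize}
\end{theorem}

Thus Theorem~\ref{thm:adaptive} is within a factor $O(\log k)$ of optimal for all $\eps\le1/36$. It is optimal up to a constant factor when $\eps=k^{-c}$ for a fixed $0<c\le1/3$, when $\eps\le k^{-k}$, and, by~\cite{Sag}, when $\eps$ is constant.

The tester follows the implicit learning approach of~\cite{DLM,Bsh}. It groups the variables into $O(k^2)$ blocks, a number that does not grow with $1/\eps$, and runs a halving learner on the blocks. The learner also finds a witness for each block that its hypothesis uses. We turn these witnesses into oracles for single variables, keeping the Hamming weight fixed with a workspace as in~\cite{BWY}. The hypothesis is then checked on pairwise independent points, as Bshouty and Haddad~\cite{BH} do for juntas. Sections~\ref{sec:halving} and~\ref{sec:adaptive} give the details.

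\bigskip
Our second algorithm strengthens the guarantee of~\cite{BWY} and gives up adaptivity.

\begin{theorem}\label{thm:tolerant}
Let $0\le\eps_1<\eps_2\le1$ and $\gamma=\eps_2-\eps_1$. Isomorphism to any $(n-k)$-symmetric function has a non-adaptive $(\eps_1,\eps_2)$-tester that makes $O\bigl(\frac{\eps_2}{\gamma^2}\,k\log\frac k\gamma\bigr)$ queries.
\end{theorem}

The same algorithm estimates $d_f(g)$ to within $\pm\eps$ with $O(k\log(k/\eps)/\eps^2)$ queries. It cannot begin by testing membership in the ambient class, since already for juntas that takes $\tilde\Omega(k^{3/2}/\eps)$ non-adaptive queries~\cite{CSTWX}. Instead it hashes the variables into $\poly(k/\gamma)$ buckets and picks the placement of the special variables that best fits a sample. The work lies in showing that hashing creates no spurious good placement. Because $f$ may depend on the exact value of $|x|$, we prove this for vector-valued functions, with one coordinate for each weight (Sections~\ref{sec:hashing} and~\ref{sec:tolerant}).

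\begin{theorem}\label{thm:tolerant-lb}
Let $k$ exceed a suitable absolute constant, let $0\le\eps_1<\eps_2$ with $2^{-k/10}\le\eps_2\le1/4$, and let $\gamma=\eps_2-\eps_1$. For all large enough $n$ there is a $k$-junta $f$ for which every non-adaptive $(\eps_1,\eps_2)$-tester makes $\Omega\bigl(\frac{\eps_2}{\gamma^2}\,k\log k\bigr)$ queries.
\end{theorem}

So Theorem~\ref{thm:tolerant} is tight when $\gamma\ge1/\poly(k)$ and $\eps_2\le 1/4$. In particular, for $1/\poly(k)\le\eps\le1/4$ the non-adaptive complexity of $\eps$-testing is $\Theta(k\log k/\eps)$, and adaptivity provably saves a factor of $\Omega(\log(1/\eps))$. The lower bounds are proved in Section~\ref{sec:lower} and Appendix~\ref{app:lower}.

\section{Halving with witnesses}\label{sec:halving}

Let $Z$ be a finite set and let $t:\{0,1\}^r\times Z\to\{0,1\}$. A \emph{witness} for the bit $j\in[r]$ is a pair of inputs that differ only in that bit and on which $t$ takes different values.

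The learner below is a variant of the halving algorithm~\cite{Lit}. It first asks every query that splits the surviving candidates fairly evenly, so that each later mistake eliminates almost all of them. This way of saving a logarithmic factor is known from exact learning~\cite{Heg,BGHM}. We add a rule that collects witnesses.

\begin{lemma}\label{lem:halving}
Let $\calC$ be a class of at most $N$ Boolean functions on $\{0,1\}^r\times Z$, each depending on at most $k$ of the $r$ bits. Let $\calD$ be a known distribution on this domain, and let $0<\alpha\le1/4$. On any function $t$, \textsc{Halve} makes $O\bigl(k+\frac1\alpha+\frac{\log N}{\alpha\log(1/\alpha)}\bigr)$ queries. It either fails or returns
\begin{itemize}
\setlength{\itemsep}{0pt}
\item a Boolean function $M$ on the same domain,
\item a set $T$ of at most $k$ bits that includes every bit on which $M$ depends, and
\item a witness of $t$ for each $j\in T$.
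\end{itemize}
If $t\in\calC$, it does not fail, and $\Pr_{\calD}[M\ne t]\le\alpha$ with probability at least $0.99$.
\end{lemma}

The algorithm maintains the set $\calV$ of members of $\calC$ that agree with all answers so far, their pointwise majority $M$, and the set $T$ of bits for which it has a witness. It fails as soon as $\calV=\emptyset$ or $|T|>k$. Put $K=1+2\log N/\log(1/\alpha)$ and $s=\lceil100K/\alpha\rceil$.

\begin{algorithm}[tbh]
\caption{\textsc{Halve}$(t,\calC,\calD,\alpha)$}
\begin{algorithmic}[1]
\WHILE{fewer than $s$ sampling rounds have been run}
\IF{at some point at least a $\sqrt\alpha$ fraction of $\calV$ disagrees with $M$}
\STATE (\emph{Splitting round}) Query that point.
\ELSIF{$M$ depends on a bit $j\notin T$}
\STATE (\emph{Witness round}) Query two points that differ only in bit $j$ and on which $M$ differs.
\ELSE
\STATE (\emph{Sampling round}) Record $M$, $T$ and the witnesses. Query a point drawn from $\calD$.
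\ENDIF
\ENDWHILE
\RETURN one of the $s$ records, chosen uniformly.
\end{algorithmic}
\end{algorithm}

\begin{proof}
A splitting round removes at least a $\sqrt\alpha$ fraction of $\calV$ whatever the answer is. So there are at most $1+\ln N/\sqrt\alpha$ such rounds. Call a round of another kind a \emph{mistake} if some answer in it differs from $M$. A mistake leaves at most a $\sqrt\alpha$ fraction of $\calV$, so there are at most $K$ mistakes. A witness round that is not a mistake enlarges $T$, so there are at most $K+k+1$ witness rounds. Since $1/\sqrt\alpha=O(1/(\alpha\log(1/\alpha)))$, the query bound follows. Every record has the three listed properties by construction.

If $t\in\calC$, then $t$ stays in $\calV$ and at most $k$ bits have witnesses, so the algorithm does not fail. Given the past, a sampling round is a mistake with probability exactly $\Pr_\calD[M\ne t]$, for the $M$ recorded in that round. The expected error of a random record is therefore at most $K/s\le\alpha/100$, and Markov's inequality finishes the proof.
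\end{proof}

\section{Adaptive isomorphism testing}\label{sec:adaptive}

In this section $\ell=\log(1/\eps)\ge1$ and $C$ is a large absolute constant. We describe the tester for $n\ge Ck^4\ell$. Smaller $n$ is treated at the start of the proof of Theorem~\ref{thm:adaptive}.

Let $r=100k^2$ and $m=\lfloor n/(2r+4)\rfloor$, and let $Z$ be the set of integers within $m$ of $n/2$. For uniform $x\in\{0,1\}^n$, Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\Pr[\,|x|\notin Z\,]\le2e^{-2m^2/n}\le\eps/8 .
\end{equation}
For every $w\in Z$, injection $\pi$ and $u\in\{0,1\}^k$ we also have
\begin{equation}\label{eq:layer}
\Pr[\,x_\pi=u\mid|x|=w\,]\le\Bigl(\frac{n/2+m}{n-k}\Bigr)^k\le2^{-k}\cdot\frac{e^{k/r}}{1-k^2/n}\le2\cdot2^{-k}.
\end{equation}

Partition $[n]$ uniformly at random into sets $B_j^0,B_j^1$ of size $m$, for $j\in[r]$, and a \emph{workspace} $W$ of size $n-2rm\ge4m$. We call $B_j=B_j^0\cup B_j^1$ a \emph{block}. Any assignment to the blocks whose weight is within $m$ of $rm$ can be extended to a string of any weight $w\in Z$, because the weight needed on $W$ is within $2m$ of $|W|/2$. We fix one rule for making such extensions.

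For $y\in\{0,1\}^r$ and $w\in Z$, let $x(y,w)$ be the string of weight $w$ that equals $y_j$ on $B_j^0$ and $1-y_j$ on $B_j^1$. Define
$$
t(y,w)=g(x(y,w)),\qquad
\calC=\bigl\{(y,w)\mapsto F(y_\sigma\oplus c,w)\ :\ \sigma:[k]\to[r]\text{ injective},\ c\in\{0,1\}^k\bigr\}.
$$
Then $\log|\calC|=O(k\log k)$. Under the distribution $\calD$, the string $y$ is uniform, and $w$ is independent of $y$ and binomial conditioned on lying in $Z$.

Suppose that \textsc{Halve} returns $M$, $T$ and witnesses. For $j\in T$, let $(y,w)$ be one point of its witness. For $z\in\{0,1\}^{B_j}$, obtain $x^{j,z}$ from $x(y,w)$ by writing $z$ on $B_j$ and refilling $W$ so that the weight is again $w$. Put
$$
\psi_j(z)=g(x^{j,z})\oplus g(x^{j,0}),\qquad b_j=\psi_j(\text{the indicator vector of }B_j^1).
$$
We view $M$ as a function on $\{0,1\}^T\times Z$. Let $H(u,w)=M(u\oplus b,w)$ for $w\in Z$, and $H(u,w)=0$ otherwise. Every tuple $\bi=(i_j)_{j\in T}$ of distinct coordinates defines a hypothesis
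$$
h_\bi(x)=H(x_\bi,|x|).
$$
These hypotheses are isomorphic to one another, so the tester can compute $d_f(h_\bi)$ without knowing $\bi$.

\begin{lemma}\label{lem:complete}
Suppose $g=f_\pi$. With probability at least $0.97$, \textsc{Halve}$(t,\calC,\calD,\eps/16)$ does not fail, each $\psi_j$ is a dictator $z\mapsto z_{i_j}$, and $\dist(g,h_\bi)\le\eps/4$ for the resulting tuple $\bi$.
\end{lemma}

\begin{proof}
We have $|W|/n\le3/r$. So, except with probability $3k/r+k^2/(2r)\le0.02$, the special variables of $g$ avoid $W$ and lie in distinct blocks. Assume this. Then $t\in\calC$, and with probability at least $0.99$ the learner returns $M$ with error at most $\eps/16$.

If $j\in T$, then $t$ depends on bit $j$, so $B_j$ contains a special variable $i_j$. As $z$ varies, the weight of $x^{j,z}$ and its other special variables stay fixed. Hence $g(x^{j,z})$ is a function of $z_{i_j}$, and the witness shows that it is not constant. It follows that $\psi_j(z)=z_{i_j}$ and that $x(y,w)_{i_j}=y_j\oplus b_j$ for all $y,w$. In particular $h_\bi(x(y,w))=M(y,w)$.

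Both $g$ and $h_\bi$ are functions of $(x_\pi,|x|)$. For $w\in Z$, let $E_w\subseteq\{0,1\}^k$ be the set of values of $x_\pi$ on which they differ at weight $w$. Under $\calD$, the string $x(y,w)_\pi$ is uniform given $w$, so $\E_w[2^{-k}|E_w|]\le\eps/16$. By \eqref{eq:tail} and \eqref{eq:layer}, $\dist(g,h_\bi)\le\eps/8+2\eps/16=\eps/4$.
\end{proof}

To certify the hypothesis we use two standard tools. The first is the dictator test of Parnas, Ron, and Samorodnitsky~\cite{PRS}. With $O(1)$ queries and error at most $1/3$, it distinguishes dictators from functions that are $1/10$-far from every dictator. The second is self-correction~\cite{BLR}. If $\psi$ is $1/10$-close to $z\mapsto z_i$, then for every $v$ we have $\psi(v\oplus z)\oplus\psi(z)=v_i$ with probability at least $4/5$ over uniform $z$. Majority voting reduces either error to $\beta$ with $O(\log(1/\beta))$ queries.

\begin{algorithm}[tbh]
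\caption{\textsc{Adaptive-Isomorphism-Test}$(f,k,g,\eps)$}
\begin{algorithmic}[1]
\STATE Draw the partition and run \textsc{Halve}$(t,\calC,\calD,\eps/16)$. Reject if it fails.
\STATE Query the bits $b_j$. Reject if $d_f(h_\bi)>\eps/4$.\label{st:offline}
\STATE Run the dictator test on each $\psi_j$ with error $1/(100k)$. Reject if any run rejects.\label{st:dict}
\STATE Draw uniform $v^1,\dots,v^d\in\{0,1\}^n$, where $d=\lceil\log(1201/\eps)\rceil$.
\STATE For $a\in[d]$ and $j\in T$, self-correct $\psi_j$ at $v^a_{B_j}$ with error $1/(100kd)$, obtaining a bit $u^a_j$.\label{st:decode}
\FOR{each nonempty $S\subseteq[d]$}
\STATE Let $x=\bigoplus_{a\in S}v^a$ and $u=\bigoplus_{a\in S}u^a$. Compare $g(x)$ with $H(u,|x|)$.
\ENDFOR
\STATE Accept iff at most an $\eps/2$ fraction of the comparisons disagree.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
First let $n<Ck^4\ell$. Apply Lemma~\ref{lem:halving} to $g$ itself with no bits ($r=0$), with $Z=\{0,1\}^n$, the uniform distribution, $\alpha=\eps/4$, and the class of all copies of $f$. Since $k\log\ell\le k\log k+\ell$, this class has $\log N\le k\log n=O(k\log k+\ell)$. So the learner stays within the claimed bound. Reject if it fails or if $d_f(M)>\eps/4$. Otherwise use $O(1/\eps)$ random queries to distinguish $\dist(g,M)\le\eps/4$ from $\dist(g,M)\ge3\eps/4$, and accept in the first case. By Lemma~\ref{lem:halving} and the triangle inequality, this is an $\eps$-tester.

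Now let $n\ge Ck^4\ell$. Steps~\ref{st:offline}--\ref{st:decode} make $O(k\ell\log(k\ell))$ queries, which is $O(k\log k/(\eps\ell))$ because $\ell^3=O(1/\eps)$. The final loop makes $O(1/\eps)$ queries. Together with Lemma~\ref{lem:halving}, this gives the query bound.

Suppose that each $\psi_j$ is $1/10$-close to a dictator $z_{i_j}$. The coordinates $i_j\in B_j$ are distinct. With probability at least $0.99$, all bits in Step~\ref{st:decode} satisfy $u^a_j=v^a_{i_j}$, and then each comparison is between $g(x)$ and $h_\bi(x)$. The $2^d-1\ge1200/\eps$ points $x$ are uniform and pairwise independent. So the fraction of them on which $g$ and $h_\bi$ differ has mean $p=\dist(g,h_\bi)$ and variance at most $p\eps/1200$. By Chebyshev's inequality, with probability at least $0.99$ this fraction is at most $\eps/2$ if $p\le\eps/4$, and exceeds $\eps/2$ if $p\ge3\eps/4$.

If $g$ is isomorphic to $f$, the event of Lemma~\ref{lem:complete} gives $d_f(h_\bi)\le p\le\eps/4$. The tester then accepts with overall probability at least $0.94$.

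If $d_f(g)\ge\eps$, condition on any run that reaches Step~\ref{st:dict}. If some $\psi_j$ is $1/10$-far from all dictators, that step rejects with probability at least $0.99$. Otherwise $\bi$ is defined as above, and $p\ge d_f(g)-d_f(h_\bi)\ge3\eps/4$. The tester then rejects with probability at least $0.98$.
\end{proof}

\section{Hashing smooth functions}\label{sec:hashing}

In this section and the next, bits are written as $\pm1$, and $|x|$ counts the entries equal to $-1$. Let $V$ be a finite set, and let $\|\cdot\|$ be the Euclidean norm. A function $G:\{\pm1\}^V\to\R^L$ has a Fourier expansion $G(x)=\sum_A\widehat G(A)\prod_{i\in A}x_i$, which extends it to $[-1,1]^V$. The value at $\mu\in[-1,1]^V$ is the expectation of $G$ on independent bits with means $\mu_i$. Let $G_S(x)=\E[G\mid x_S]$ and $\|G\|_2^2=\E\|G(x)\|^2$, and put
$$
\St_G(S)=\|G_{V\setminus S}\|_2^2,\qquad
\Inf_G(S)=\St_G(\emptyset)-\St_G(S)=\sum_{A\cap S\ne\emptyset}\|\widehat G(A)\|^2 .
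$$
Influence is monotone and sub-additive. Also $\St_G(S)=\E\langle G(x),G(x')\rangle$, where $x'$ is $x$ with the coordinates in $S$ resampled. Finally, for all $S$ and $J$,
\begin{equation}\label{eq:proj}
\|G_S\|_2^2\le\|G_J\|_2^2+\sum_{i\in S\setminus J}\Inf_G(i).
\end{equation}

\begin{definition}
The function $G$ is \emph{$\delta$-smooth} if $G(x)=G_0((1-\delta)x)$ for some $G_0$ with $\|G_0(x)\|\le1$ on $\{\pm1\}^V$.
\end{definition}

A $\delta$-smooth function has $\sum_i\Inf_G(i)\le\max_s s(1-\delta)^{2s}\le1/\delta$. It remains $\delta$-smooth when some variables are fixed. Smoothing is used to isolate a few influential variables, as in~\cite{DMN}.

Hashing a function means giving one value to all variables in a bucket. Doing this with independent bits would bias the input, so we recenter the bits first.

\begin{definition}
For $y\in\{\pm1\}^r$, let $\bar y$ be the average of its entries and let $\mu_j(y)=(y_j-\bar y)/(1+|\bar y|)$. For $\rho:V\to[r]$, the \emph{hashed function} is $G^\rho(y)=G\bigl((\mu_{\rho(i)}(y))_{i\in V}\bigr)$.
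\end{definition}

We have $\mu_j(y)\in[-1,1]$ and $\sum_j\mu_j(y)=0$. A bit with mean $\mu_j(y)$ differs from $y_j$ with probability at most $|\bar y|$, and $\E|\bar y|\le r^{-1/2}$ for uniform $y$.

The next lemma says that hashing preserves products of two stabilities. It is proved by a hybrid argument in Appendix~\ref{app:transfer}.

\begin{lemma}\label{lem:transfer}
Let $U$ be $\delta$-smooth and let $\emptyset\ne J\subseteq V$. Let $\rho:V\to[r]$ be a fixed injection on $J$ and uniformly random elsewhere. Let $\xi$ be a distribution on $\{0,1\}^2$. Draw $S_1,S_2\subseteq V\setminus J$ by giving each element an independent membership pattern from $\xi$, and draw $R_1,R_2\subseteq[r]\setminus\rho(J)$ in the same way, independently of $\rho$. Then, for an absolute constant $C_0$,
$$
\bigl|\E[\St_{U^\rho}(R_1)\,\St_{U^\rho}(R_2)]-\E[\St_U(S_1)\,\St_U(S_2)]\bigr|\le\frac{C_0|J|}{\delta\sqrt r}.
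$$
\end{lemma}

From it we deduce that hashing preserves the value of the best placement of a junta.

\begin{lemma}\label{lem:hashing}
For $0<\delta,\eta\le1/2$ there is $r=\poly(k/(\delta\eta))$ with the following property. Let $|V|\ge k$, let $G:\{\pm1\}^V\to\R^L$ be $\delta$-smooth, and let $\Psi:\{\pm1\}^k\to\R^L$ satisfy $\|\Psi(u)\|\le1$ for all $u$. For injections $\pi:[k]\to V$ and $\sigma:[k]\to\rho(V)$ put
$$
\val(\pi)=\E_x\langle G(x),\Psi(x_\pi)\rangle,\qquad\val_\rho(\sigma)=\E_y\langle G^\rho(y),\Psi(y_\sigma)\rangle .
$$
For uniformly random $\rho:V\to[r]$, with probability at least $0.95$ we have $|\rho(V)|\ge k$ and
$$
\bigl|\max_\sigma\val_\rho(\sigma)-\max_\pi\val(\pi)\bigr|\le\eta .
$$
\end{lemma}

\begin{proof}
Set $\theta=\eta^2/(200k)$ and $\tau=\delta\theta^2/200$. Let $\pi^*$ maximize $\val$. Let $J$ consist of the image of $\pi^*$ and all $i$ with $\Inf_G(i)>\tau$, so that $|J|\le k+1/(\delta\tau)$. Using this bound on $|J|$, choose $r=\poly(k/(\delta\eta))$ so that
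$$
\frac{|J|^2}r\le\frac1{100},\qquad\frac{2|J|}{\sqrt r}\le\frac\eta4,\qquad\zeta:=\frac{C_0|J|}{\delta\sqrt r}\le\frac{\tau\delta\theta^2}{400}.
$$
With probability at least $0.99$, $\rho$ is injective on $J$. We condition on such a restriction of $\rho$ to $J$. The function $U=(G-G_J)/2$ is $\delta$-smooth, has $U_J=0$, and has $\Inf_U(i)\le\tau$ for $i\notin J$.

We first show that $U^\rho$ has small projection on every set of $k$ buckets. Lemma~\ref{lem:transfer} with $S_1=S_2=V\setminus J$ gives $\E\|(U^\rho)_{\rho(J)}\|_2^4\le\zeta$. Hence $\|(U^\rho)_{\rho(J)}\|_2^2\le\theta$ except with probability $0.01$.

Next let $S\subseteq V\setminus J$ and $R\subseteq[r]\setminus\rho(J)$ contain each element independently with probability $p=\tau\delta$. By sub-additivity,
$$
\E[\Inf_U(S)^2]\le\E\Bigl[\Bigl(\sum_{i\in S}\Inf_U(i)\Bigr)^2\Bigr]\le\frac{p^2}{\delta^2}+\frac{p\tau}\delta=\frac{2p\tau}\delta .
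$$
Expand $\Inf(S)^2=(\St(\emptyset)-\St(S))^2$ and apply Lemma~\ref{lem:transfer} to each term. This gives $\E[\Inf_{U^\rho}(R)^2]\le2p\tau/\delta+4\zeta$. Let $\iota=\max_{j\notin\rho(J)}\Inf_{U^\rho}(j)$. The set $R$ contains a maximizing bucket with probability $p$, so monotonicity yields
$$
\E[\iota^2]\le\frac{2\tau}\delta+\frac{4\zeta}p\le\frac{\theta^2}{50}.
$$
Thus $\iota\le\theta$ except with probability $0.02$. Assume from now on that both events hold.

By \eqref{eq:proj}, every set $T$ of $k$ buckets has $\|(U^\rho)_T\|_2^2\le(k+1)\theta\le\eta^2/100$. Likewise every set $S$ of $k$ variables has $\|U_S\|_2^2\le k\tau\le\eta^2/100$. Hashing is linear and $G=G_J+2U$. So, by Cauchy--Schwarz, replacing $G$ by $G_J$ changes every $\val(\pi)$ and every $\val_\rho(\sigma)$ by at most $\eta/5$.

Call $\pi$ and $\sigma$ \emph{matched} if $\sigma=\rho\circ\pi$ and $\pi(a)\in J$ whenever $\sigma(a)\in\rho(J)$. For a matched pair, $((y_{\rho(i)})_{i\in J},y_\sigma)$ has the same distribution as $(x_J,x_\pi)$. Moreover, $(G_J)^\rho(y)$ is within $2|J||\bar y|$ in norm of $G_J((y_{\rho(i)})_{i\in J})$. So the two values computed with $G_J$ differ by at most $2|J|/\sqrt r\le\eta/4$. Therefore $|\val_\rho(\sigma)-\val(\pi)|\le2\eta/5+\eta/4<\eta$ for every matched pair.

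Every injection $\sigma$ into $\rho(V)$ is matched to some $\pi$: pick one variable from each bucket, taking the member of $J$ when there is one. Conversely, $\pi^*$ is matched to the injection $\rho\circ\pi^*$. The two maxima therefore differ by at most $\eta$.
\end{proof}

\section{Tolerant isomorphism testing}\label{sec:tolerant}

The tester below is for $n>200k$. It uses $\delta=\gamma/(16k)$, a number of buckets $r=\poly(k/\gamma)$ fixed in the proof, and $q=\Theta(\frac{\eps_2}{\gamma^2}k\log r)$ queries. The workspace now serves only to spread out the Hamming weight.

\begin{algorithm}[tbh]
\caption{\textsc{Tolerant-Isomorphism-Test}$(f,k,g,\eps_1,\eps_2)$}
\begin{algorithmic}[1]
\STATE Draw $W\subseteq[n]$ of size $\lfloor n/(100k)\rfloor$. Let $V=[n]\setminus W$ and draw $\rho:V\to[r]$.
\FOR{$q$ independent rounds}
\STATE Draw $y\in\{\pm1\}^r$ uniformly.
\STATE Draw independent bits $x_i$ with mean $(1-\delta)\mu_{\rho(i)}(y)$ for $i\in V$, and mean $0$ for $i\in W$.
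\STATE Query $g(x)$.
\ENDFOR
\STATE Accept iff for some injection $\sigma:[k]\to\rho(V)$, the fraction of rounds with $g(x)\ne F(y_\sigma,|x|)$ is at most $\eps_1+\gamma/2$.
\end{algorithmic}
\end{algorithm}

Given $W$ and $\rho$, let $\err(\sigma)$ be the probability that $g(x)\ne F(y_\sigma,|x|)$ in one round.

\begin{lemma}\label{lem:err}
For a suitable $r=\poly(k/\gamma)$, with probability at least $0.93$ over $W$ and $\rho$ we have $|\min_\sigma\err(\sigma)-d_f(g)|\le\gamma/8$.
\end{lemma}

\begin{proof}
With probability at least $0.99$, $W$ avoids the image of a fixed injection that attains $d_f(g)$. Fix such a $W$. Then $1-2d_f(g)$ is the maximum of $\E[gf_\pi]$ over injections $\pi$ into $V$.

Let $Z$ be the set of weights within $20\sqrt{n/\gamma}$ of $n/2$. By Chebyshev's inequality, a uniform string has weight outside $Z$ with probability at most $\gamma/1600$. For every fixed $y$, averaging over $\rho$ makes the query $x$ exactly uniform, because $\sum_j\mu_j(y)=0$. So with probability at least $0.99$ over $\rho$, a query has weight outside $Z$ with probability at most $\gamma/16$.

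Define $G_0:\{\pm1\}^V\to\R^Z$ and $\Psi:\{\pm1\}^k\to\R^Z$ by
$$
G_0(v)_w=|W|^{1/4}\E_{z\in\{\pm1\}^W}\bigl[g(v,z)\,\mathbf 1\{|v|+|z|=w\}\bigr],\qquad\Psi(u)_w=|Z|^{-1/2}F(u,w).
$$
Clearly $\|\Psi(u)\|=1$. Each value of $|z|$ has probability at most $|W|^{-1/2}$, so
$$
\|G_0(v)\|^2\le|W|^{1/2}\sum_s\Pr[\,|z|=s\,]^2\le1 .
$$
Thus $G(v)=G_0((1-\delta)v)$ is $\delta$-smooth. Let $\Lambda=|Z|^{1/2}|W|^{-1/4}$. Since $|Z|=O(\sqrt{n/\gamma})$ and $|W|\ge n/(200k)$, we have $\Lambda=O((k/\gamma)^{1/4})$, independently of $n$. Take $r$ from Lemma~\ref{lem:hashing} with $\eta=\poly(\gamma/k)$ small enough that $\Lambda\eta\le\gamma/16$.

For $(y,x)$ drawn as in one round, the definitions give
$$
\Lambda\,\val_\rho(\sigma)=\E\bigl[g(x)F(y_\sigma,|x|)\,\mathbf 1\{|x|\in Z\}\bigr].
$$
This is within $\gamma/16$ of $1-2\,\err(\sigma)$. Similarly, let $x$ be uniform, and obtain $x'$ by flipping each coordinate in $V$ independently with probability $\delta/2$. Then
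$$
\Lambda\,\val(\pi)=\E\bigl[g(x')F(x_\pi,|x'|)\,\mathbf 1\{|x'|\in Z\}\bigr].
$$
The string $x'$ is uniform, and $x_\pi\ne x'_\pi$ with probability at most $k\delta/2$. So this quantity is within $k\delta+\gamma/1600$ of $\E[gf_\pi]$.

On the event of Lemma~\ref{lem:hashing}, the numbers $1-2\min_\sigma\err(\sigma)$ and $1-2d_f(g)$ therefore differ by at most $3\gamma/16+\gamma/1600<\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tolerant}]
The queries are non-adaptive, and $\log r=O(\log(k/\gamma))$. Condition on the event of Lemma~\ref{lem:err}. If $d_f(g)\le\eps_1$, some $\sigma$ has $\err(\sigma)\le\eps_1+\gamma/8$. If $d_f(g)\ge\eps_2$, every $\sigma$ has $\err(\sigma)\ge\eps_2-\gamma/8$. By the Chernoff bound, the observed error of any one such $\sigma$ falls on the wrong side of $\eps_1+\gamma/2$ with probability $\exp(-\Omega(q\gamma^2/\eps_2))$. A union bound over the at most $r^k$ injections completes the proof for $n>200k$.

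If $n\le200k$, query uniform points and compare the answers with the at most $(200k)^k$ copies of $f$. The same Chernoff and union bounds apply.
\end{proof}

With $q=\Theta(k\log r/\gamma^2)$, Hoeffding's inequality shows in the same way that the smallest observed error estimates $d_f(g)$ to within $\pm\gamma$.

\section{Lower bounds}\label{sec:lower}

Here we prove Theorem~\ref{thm:adaptive-lb}(i). Part (ii) and Theorem~\ref{thm:tolerant-lb} are proved in Appendix~\ref{app:lower}.

In our hard instance each special variable carries two labels from a field of size $Q=\Theta(1/\eps)$, and a query can only guess the value of one linear form in the labels. The following lemma says that such guesses reveal little about a typical label. Entropy $\Ent$ is measured in nats in this section.

\begin{lemma}\label{lem:equality}
Let $a$ be a random vector in $\F_Q^N$ and let $\Delta=N\ln Q-\Ent(a)$. Let $\Pi$ be the transcript of a deterministic algorithm that asks at most $q$ questions of the form ``is $\langle c,a\rangle=v$?''. Then
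$$
\E_\Pi\sum_{i=1}^N\dtv\bigl(\mathrm{law}(a_i\mid\Pi),\,\mathrm{uniform}\bigr)^2\le\Delta+\frac{eq}Q .
$$
\end{lemma}

\begin{proof}
We may omit any question whose vector $c$ is spanned by those of the questions already answered ``yes'', since its answer is determined. A transcript with $t=t(\Pi)$ positive answers then confines $a$ to an affine subspace of dimension $N-t$. At most $\binom qt$ transcripts have $t$ positive answers, so
$$
\sum_\Pi(e/Q)^{t(\Pi)}\le(1+e/Q)^q\le e^{eq/Q}.
$$
Gibbs' inequality now gives $\Ent(\Pi)\le(\ln Q-1)\E[t]+eq/Q$. For each transcript, let $\kappa\ge0$ be $(N-t)\ln Q$ minus the entropy of $a$ conditioned on that transcript. Since $\Ent(a\mid\Pi)=\Ent(a)-\Ent(\Pi)$, we obtain $\E[t+\kappa]\le\Delta+eq/Q$.

Fix a transcript and choose $N-t$ coordinates that parametrize its subspace. By sub-additivity of entropy, their relative entropies from the uniform distribution sum to at most $\kappa$. By Pinsker's inequality they contribute at most $\kappa/2$ to the sum in the statement. The other coordinates contribute at most $t$.
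\end{proof}

We combine the lemma with the cut-and-paste argument for set disjointness of Bar-Yossef et al.~\cite{BJKS}. Communication complexity was brought into property testing lower bounds by Blais, Brody, and Matulef~\cite{BBM}.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive-lb}(i)]
Choose a prime $Q$ with $1/(12\eps)<Q\le1/(6\eps)$, so that $5\le Q\le k^{1/3}$. Let $K=2N-1$ be the largest odd multiple of $Q^2$ that is at most $k$. Then $K\ge k/2$. For $a,b\in\F_Q^K$, padded with zeros to length $n$, define
$$
g_{a,b}(x)=1\iff
\begin{cases}
\langle a,x\rangle\equiv|x|\pmod Q&\text{if $|x|$ is even},\\
\langle b,x\rangle\equiv|x|\pmod Q&\text{if $|x|$ is odd}.
\end{cases}
$$
Call $(a_j,b_j)$ the $j$-th \emph{row}. Call $(a,b)$ \emph{balanced} if every element of $\F_Q^2$ occurs equally often among the first $K$ rows. All balanced pairs give copies of a single $(n-k)$-symmetric function $f$.

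Suppose that $(a,b)$ is not balanced. Any copy of $f$ is given by the same formula with vectors $a',b'\in\F_Q^n$, and $(a',b')\ne(a,b)$ because the multisets of rows differ. Say $a'\ne a$; the other case is symmetric. Then $\langle a-a',x\rangle\ne0$ with probability at least $1/2$. Condition on the at most $2K$ coordinates in the supports of $a$ and $a'$. For large $n$, the weight $|x|$ then takes each residue modulo $2Q$ with probability at least $1/(3Q)$. One of these residues is even and congruent to $\langle a,x\rangle$ modulo $Q$. Hence $d_f(g_{a,b})\ge1/(6Q)\ge\eps$.

So a $q$-query $\eps$-tester decides whether $(a,b)$ is balanced, using $q$ equality questions, each about $a$ alone or $b$ alone. Let $\Pi$ denote its coins together with the answers.

\medskip\noindent\emph{The hard distribution.}
Draw a uniform balanced pair $(a,b)$. Independently, draw a uniform partition $[K]=A\cup B\cup\{i\}$ with $|A|=|B|=N-1$. Let $\mathsf A$ and $\mathsf B$ be the multisets of rows indexed by $A\cup\{i\}$ and by $B\cup\{i\}$. Put
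$$
D^-=(A,B,i,\ b_{A\cup\{i\}},\ a_B,\ \mathsf A),\qquad D=(D^-,a_i).
$$
Note that $D$ determines $\mathsf B$. For $\alpha,\beta\in\F_Q$ define
\begin{align*}
\calA_\alpha&=\{a':\ a'_B=a_B,\ a'_i=\alpha,\ \text{the rows of $(a',b)$ on $A\cup\{i\}$ form }\mathsf A\},\\
\calB_\beta&=\{b':\ b'_A=b_A,\ b'_i=\beta,\ \text{the rows of $(a,b')$ on $B\cup\{i\}$ form }\mathsf B\}.
\end{align*}
These sets depend only on $D$. Given $D$, the pair $(a,b)$ is uniform on $\calA_{a_i}\times\calB_{b_i}$. All the sets are nonempty if every possible row occurs in both $\mathsf A$ and $\mathsf B$. This fails with probability at most $2Q^22^{-K/Q^2}$, which tends to $0$ as $k$ grows.

Let $P_{\alpha\beta}$ be the law of $\Pi$ on a uniform input from $\calA_\alpha\times\calB_\beta$, or on the zero input if this set is empty. From now on, $\alpha$ and $\beta$ are uniform and independent of everything else.

\medskip\noindent\emph{Changing one label is hard to notice.}
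Condition on $S=A\cup\{i\}$, $b$, $a_B$ and the coins. The tester becomes a deterministic algorithm asking equality questions about $a_S\in\F_Q^N$, and $i$ is uniform in $S$ and independent of $a_S$. The balanced multiset is the most common of at most $(K+1)^{Q^2}$ multisets of rows, so $\Ent(a,b)\ge2K\ln Q-Q^2\ln(K+1)$. By the chain rule, the expected value of $\Delta$ for $a_S$ is at most $Q^2\ln(K+1)$.

The variable $D^-$ is a function of $i$ and the conditioned data. So Lemma~\ref{lem:equality}, Cauchy--Schwarz and the convexity of total variation give
$$
\E\,\dtv\bigl(\mathrm{law}(a_i\mid D^-,\Pi),\,\mathrm{uniform}\bigr)\le\theta:=\sqrt{\frac{Q^2\ln(K+1)+eq/Q}N}.
$$
For $c\in\F_Q$, the distribution $P_{cb_i}$ depends only on $D^-$ and $c$. It is the law of $\Pi$ given $D^-$ and $a_i=c$, whenever that event is possible. Write $p_c=\Pr[a_i=c\mid D^-]$ and $\bar P=\sum_cp_cP_{cb_i}$. The last display says that
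$$
\E\,\tfrac12\sum_c\|p_cP_{cb_i}-\bar P/Q\|_1\le\theta ,
$$
which also implies $\E\frac12\sum_c|p_c-1/Q|\le\theta$. By the triangle inequality, both $\E\,\dtv(P_{a_ib_i},\bar P)$ and $\E\,\dtv(P_{\alpha b_i},\bar P)$ are at most $2\theta$. Hence $\E\,\dtv(P_{a_ib_i},P_{\alpha b_i})\le4\theta$. The same bound holds with the roles of $a$ and $b$ exchanged, so
\begin{equation}\label{eq:close}
\E\,\dtv(P_{\alpha b_i},P_{a_i\beta})\le8\theta .
\end{equation}

\medskip\noindent\emph{Changing both labels must be noticed.}
With probability at least $1/2$, all the sets are nonempty, $\alpha\ne a_i$, and $\beta\ne b_i$. Assume this. The rows of any pair in $\calA_\alpha\times\calB_\beta$ form the balanced multiset with $(\alpha,b_i)$ and $(a_i,\beta)$ replaced by $(a_i,b_i)$ and $(\alpha,\beta)$. Such a pair is not balanced, so $\dtv(P_{\alpha\beta},P_{a_ib_i})\ge1/3$.

For fixed coins, the inputs that produce a given transcript form a product set. Therefore $P_{\alpha\beta}P_{a_ib_i}=P_{\alpha b_i}P_{a_i\beta}$ pointwise. The standard inequalities $1-\dtv(P,P')\le\sum\sqrt{PP'}\le\sqrt{1-\dtv(P,P')^2}$ now give
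$$
\dtv(P_{\alpha b_i},P_{a_i\beta})\ge1-\sqrt{8/9}>1/20 .
$$
Comparing with \eqref{eq:close}, we get $\theta\ge1/320$. Since $Q^2\ln(K+1)=o(N)$, it follows that $q=\Omega(NQ)=\Omega(k/\eps)$.
\end{proof}

\section{Discussion}

We have determined the non-adaptive query complexity of isomorphism testing for $(n-k)$-symmetric functions, with any tolerance, when $\eps_2\le1/4$ and the gap is at least inverse polynomial in $k$. We have determined the adaptive complexity of $\eps$-testing in three ranges of $\eps$. Outside those ranges our adaptive bounds differ by a factor of up to $\log k$. For instance, at $\eps=1/\log k$ the answer lies between $k\log k$ and $k\log^2k/\log\log k$, and we do not know where.

Two other questions remain. Theorem~\ref{thm:tolerant-lb} applies only to non-adaptive testers, and we do not know whether adaptivity helps to estimate $d_f(g)$. Also, both of our testers search over all placements of the special variables, so we have bounded only their queries and not their running time.

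\appendix

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

We replace one coordinate at a time, as in the invariance principle~\cite{MOO}. For a sign matrix $X$ with rows $x^1,\dots,x^4\in\{\pm1\}^V$, let
$$
\Phi(X)=\langle U(x^1),U(x^2)\rangle\,\langle U(x^3),U(x^4)\rangle\in[-1,1].
$$
Let $x^1$ and $x^3$ be independent and uniform. Obtain $x^2$ from $x^1$ by resampling $S_1$, and $x^4$ from $x^3$ by resampling $S_2$. Then $\E\Phi(X)=\E[\St_U(S_1)\St_U(S_2)]$. The columns of this random matrix are independent. Those in $J$ have a common law $\nu_0$, and the others have a common law $\nu$. Both laws are \emph{unbiased}, meaning that each of the four entries has mean zero.

For a $4\times J$ sign matrix $\Xi$ and a law $\nu'$ on $\{\pm1\}^4$, let $\phi(\Xi,\nu')$ be the expectation of $\Phi(X)$ when $X_J=\Xi$ and the other columns are independent with law $\nu'$. We claim that if $\nu'$ is unbiased, then
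\begin{equation}\label{eq:hybrid}
|\phi(\Xi,\nu')-\phi(\Xi,\nu)|\le11\,\|\nu'-\nu\|_1/\delta .
\end{equation}

To prove this, change the laws of the columns from $\nu$ to $\nu'$ one by one. At column $i$, write $U(x^a)=u_a+x^a_iv_a$, where $u_a$ and $v_a$ do not depend on that column and have norm at most $1$. Then $\Phi=\sum_{A\subseteq[4]}c_A\prod_{a\in A}x^a_i$, with coefficients $c_A$ that do not depend on column $i$. The terms with $|A|\le1$ have the same expectation under both laws. For each of the other $11$ terms, pick distinct $a,a'\in A$. We have
$$
|c_A|\le\|v_a\|\,\|v_{a'}\|\le\tfrac12(\|v_a\|^2+\|v_{a'}\|^2),
$$
and the expectation of the term changes by at most $\|\nu'-\nu\|_1\E|c_A|$. In every hybrid, each row is uniform outside $J$. So $\E\|v_a\|^2$ is the influence of $i$ in the restriction of $U$ given by row $a$ of $\Xi$. That restriction is $\delta$-smooth, so these influences sum over $i$ to at most $1/\delta$. This proves \eqref{eq:hybrid}.

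Now let $Y$ be a $4\times r$ matrix with rows $y^1,\dots,y^4$ and independent columns, of law $\nu_0$ on $\rho(J)$ and $\nu$ elsewhere. Given $Y$ and $\rho$, let $X'$ have independent entries, with entry $(a,i)$ of mean $\mu_{\rho(i)}(y^a)$. Since $\Phi$ is linear in each $U(x^a)$,
$$
\E\Phi(X')=\E[\St_{U^\rho}(R_1)\St_{U^\rho}(R_2)].
$$
Given $Y$ alone, the columns of $X'$ are independent. Those outside $J$ have a common law $\nu_Y$: pick $j\in[r]$ uniformly and draw four independent bits with means $\mu_j(y^a)$. This law is unbiased, because $\sum_j\mu_j(y^a)=0$. Thus $\E\Phi(X')=\E\phi(X'_J,\nu_Y)$.

In $\ell_1$ distance, $\nu_Y$ is within $2\sum_a|\bar y^a|$ of the empirical distribution of the columns of $Y$. The expected distance of that empirical distribution from $\nu$ is at most $4/\sqrt r+2|J|/r$. Each row $y^a$ is uniform, so $\E\|\nu_Y-\nu\|_1=O(|J|/\sqrt r)$. By \eqref{eq:hybrid}, replacing $\nu_Y$ by $\nu$ changes the expectation by $O(|J|/(\delta\sqrt r))$.

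Finally, except with probability $4|J|/\sqrt r$, the matrix $X'_J$ equals the corresponding columns of $Y$, which have the law of $X_J$. Hence $\E\phi(X'_J,\nu)$ is within $8|J|/\sqrt r$ of $\E\phi(X_J,\nu)=\E\Phi(X)$. \qed

\section{The remaining lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:adaptive-lb}(ii)}

Distinguishing the zero function from the indicator of a random set of $\lceil\eps2^n\rceil$ points takes $\Omega(1/\eps)$ queries. This proves the claim when $\eps<2^{-k/20}$, so assume that $\eps\ge2^{-k/20}$. We adapt the random-function argument of Alon et al.~\cite{ABCGM} to sparse functions.

Let $p=4\eps$ and $q=\lfloor k/(480\eps\log(1/\eps))\rfloor$, so that $q\le2^{k/10}$. Let $\Gamma$ be the set of $u\in\{0,1\}^k$ with $k/3\le|u|\le2k/3$. Draw $\varphi:\{0,1\}^k\to\{0,1\}$ by setting it to $0$ outside $\Gamma$, and to $1$ independently with probability $p$ at each point of $\Gamma$. Call $a\in\{0,1\}^q$ \emph{light} if $|a|\le10pq$. For light $a$,
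$$
P_a:=p^{|a|}(1-p)^{q-|a|}\ge2^{-10pq\log(1/p)-2pq}\ge2^{-k/10}.
$$

Fix a light $a$ and distinct points $u^1,\dots,u^q\in\Gamma$. Let $X$ be the fraction of permutations $\pi$ of $[k]$ for which $\varphi(u^s_\pi)=a_s$ for all $s$. Then $\E X=P_a$. Each layer of $\Gamma$ has at least $2^{0.9k}$ points, so changing one value of $\varphi$ changes $X$ by at most $q2^{-0.9k}$. McDiarmid's inequality gives
$$
\Pr[X<0.9P_a]\le\exp\Bigl(-\frac{2(0.1P_a)^2}{2^kq^22^{-1.8k}}\Bigr)\le\exp(-2^{0.4k}/50).
$$
There are at most $2^{(k+1)q}$ choices of $a$ and the points. So for large $k$, some $\varphi$ has $X\ge0.9P_a$ for all of them. Fix this $\varphi$ and let $f(x)=\varphi(x_1,\dots,x_k)$.

Let $g_{\rm yes}$ be $f$ with its first $k$ variables randomly permuted. Let $g_{\rm no}(x)=\varphi'(x_1,\dots,x_k)$, where $\varphi'$ is a fresh draw from the distribution of $\varphi$. The distance from $g_{\rm no}$ to a fixed copy of $f$ is a sum of independent terms in $[0,2^{-k}]$, with mean at least $p|\Gamma|2^{-k}\ge2\eps$. It is therefore below $\eps$ with probability at most $\exp(-\eps2^k/4)$. Up to permutations of the last $n-k$ variables, $f$ has at most $(k+1)^k$ copies. So $d_f(g_{\rm no})\ge\eps$ with probability $1-o(1)$.

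Consider a deterministic algorithm with at most $q$ queries. We may assume that it queries exactly $q$ distinct points of $\Gamma$. On $g_{\rm no}$ it receives the answers $a$ with probability $P_a$, and these are light with probability at least $0.9$. On $g_{\rm yes}$ it receives each light $a$ with probability at least $0.9P_a$. The two transcripts are thus at total variation distance at most $0.19$, whereas a tester requires $1/3-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:tolerant-lb}}

We take the encoding that Buhrman et al.~\cite{BGMW} use for parities, add noise, and hide it in a random subcube. Functions here map $\{0,1\}^n$ to $\{\pm1\}$, and $\chi_S$ is the parity of the variables in $S$.

\medskip\noindent\emph{Parameters.}
We choose $p=4^{-t}$, for an integer $t\ge0$, and $\eta,\lambda\in[0,1]$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If $\gamma\ge\eps_2/100$, take $4\eps_2\le p<16\eps_2$ and $\eta=\lambda=1$.
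\item Otherwise take $\eps_2/4<p\le\eps_2$, $\eta=8\gamma/p$, and $\lambda=(1-2\eps_1-7\gamma)/(1-p)$. Here $\eta<1$, and $0\le\lambda\le1$ because $p\le2\eps_1+7\gamma<1$.
\end{itemize}
In both cases $p\eta^2=O(\gamma^2/\eps_2)$ and $2t\le k/10+2$. Let $m$ be the power of two with $k/8<m\le k/4$. For large $k$ we have $2m-2>2t$ and $2m+2t\le k$.

\medskip\noindent\emph{The instances.}
A \emph{region} $R$ is a subcube that fixes $t$ variables to $0$ and $t$ variables to $1$. For a set $S$ disjoint from these variables, let $f_{R,S}$ equal $\chi_S$ on $R$ and $1$ elsewhere. The functions $f_{R,S}$ with $|S|=2m$ are the copies of a single $k$-junta $f$. Let $g_{R,S}$ be a random function with independent values, of mean $\eta\chi_S(x)$ on $R$ and mean $\lambda$ elsewhere.

If $|S|=2m$, the expected correlation of $g_{R,S}$ with $f_{R,S}$ is $p\eta+(1-p)\lambda$. If $|S|=2m-2$, its expected correlation with any copy $f_{R',S'}$ is at most
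$$
(1-p)\lambda+\eta\E[\mathbf 1_R(1-\mathbf 1_{R'})\chi_S]+\eta\E[\mathbf 1_R\mathbf 1_{R'}\chi_S\chi_{S'}]\le(1-p)\lambda+p\eta/2 .
$$
Indeed, the first expectation vanishes because $S$ contains a variable fixed by neither region. The second vanishes if $R=R'$, and otherwise it is at most $\Pr[x\in R\cap R']\le p/2$.

In the first parameter case, $g_{R,S}$ is deterministic, and the two correlations are $1$ and at most $1-2\eps_2$. In the second case they are $1-2\eps_1+\gamma$ and at most $1-2\eps_2-\gamma$, and we apply Hoeffding's inequality to each of the at most $n^k$ copies. Either way, for large $n$ the following holds with probability at least $0.99$: $d_f(g_{R,S})\le\eps_1$ if $|S|=2m$, and $d_f(g_{R,S})\ge\eps_2$ if $|S|=2m-2$.

\medskip\noindent\emph{Hiding the region.}
Reserve $t$ disjoint pools of $k$ variables. Choose $R$ by picking a uniform ordered pair of distinct variables in each pool and fixing them to $0$ and $1$. Any fixed point lies in $R$ with probability at most $(k/(4(k-1)))^t\le2p$.

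\medskip\noindent\emph{The encoding.}
Reserve $m$ further groups of $2m$ variables, and identify each group with $\{0,1\}^d$, where $d=\log(2m)$. A uniform string $X\in\{0,1\}^{m\times d}$ selects one variable from each group; let $S_X$ be the set of selected variables. Let $S_{j,c}$ be the set of the $m$ variables in group $j$ whose $c$-th bit is $1$. Then $S_X\triangle S_{j,c}$ has size $2m$ if $X_{j,c}=0$, and size $2m-2$ if $X_{j,c}=1$.

Take a non-adaptive tester with $q$ distinct queries and coins $\omega$, and let $Y$ be the values of $g_{R,S_X}$ at its queries. Given $X$, $R$ and $\omega$, these values are independent. A value outside $R$ carries no information about $X$. A value inside $R$ carries at most $\eta^2$ bits, which bounds the capacity of a binary symmetric channel with correlation $\eta$. Therefore
$$
I(X;Y\mid R,\omega)\le2pq\eta^2 .
$$

On the other hand, fix $(j,c)$ and multiply the values at the queries in $R$ by $\chi_{S_{j,c}}$. The result is distributed as the answers of $g_{R,S_X\triangle S_{j,c}}$. The tester's verdict on these answers predicts $X_{j,c}$ from $(Y,R,\omega)$ with probability at least $2/3-0.01$. The bits of $X$ are independent of one another and of $(R,\omega)$, so Fano's inequality gives
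$$
I(X;Y\mid R,\omega)=\Omega(md)=\Omega(k\log k).
$$
Hence $q=\Omega(k\log k/(p\eta^2))=\Omega(\frac{\eps_2}{\gamma^2}k\log k)$. \qed

\end{document}
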